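# Exact Long-Run Optimality of Threshold-Triggered Controllers for SIRS Epidemic Models with a Binding ICU Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a susceptible-infected-removed-susceptible (SIRS) epidemic controlled by finitely many levels of public measures. The infected fraction must eventually stay below a cap, and the susceptible fraction above a floor. The cost is the long-run average of a convex decreasing effort plus a price $K>0$ per change of level. We assume that the largest sustainable infection rate lies strictly between two adjacent levels.

When the cap is the binding constraint, we solve this problem for every $K$, over all switching inputs and from every feasible initial state. Below a critical price, a finite start-up followed by a two-threshold rule is optimal. The rule uses only the two adjacent levels: it tightens when the infected fraction reaches the cap, and relaxes at one fixed lower threshold. At or above the critical price, a policy with zero update rate is optimal.

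Whichever constraint binds, we also show that the least long-run effort at update rate $\nu$ exceeds its fast-switching limit by $\kappa/\nu+O(\nu^{-2})$ as $\nu\to\infty$, with $\kappa$ explicit.

## 1. Introduction

Compartmental models, going back to [1], are a standard basis for designing interventions against epidemics. Public measures come in a few discrete levels, and changing them is costly. They are also commonly tied to case numbers. These features suggest event-triggered control [2], which was applied to SIS processes in [3].

Ding, Hashimoto and Takai [4] developed this approach for the SIRS model with finitely many levels. They name three goals: containing the epidemic, updating the input rarely, and spending little effort. Their symbolic synthesis addresses containment, and effort is then minimized among the synthesized policies. In their experiment the result costs more than continuous optimal control. This leaves two questions. What is the best possible compromise between the three goals? Is anything lost by triggering on the infected fraction?

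Earlier work answers neighboring questions. For the SIR model with a cap representing intensive care unit (ICU) capacity, [5] shows that it is optimal to hold the infected fraction at the cap; see also [6, 7]. This requires a continuously adjusted input. For the SIR model with a given number of complete lockdowns of given lengths, [8] shows that the peak is minimized by starting all of them at one infection level. Discrete levels with limited switching are optimized numerically in [9, 10]. Prescribed two-threshold rules are analyzed in [11] and, for a stochastic model, in [12]. For general planar systems, a stationary or periodic solution is optimal on average [13], but that theory allows relaxed controls and does not charge for switching. We know of no result that identifies the optimal policy under waning immunity, a cap, discrete levels and an arbitrary price per update.

In this paper, we address both questions for the long-run average cost. We assume that the effort is convex and decreasing, and that the largest sustainable infection rate lies strictly between two adjacent levels. There are two main results.

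First, suppose that the ICU cap is the binding constraint. Theorem 1 shows that, for every price below a critical value, a two-threshold rule is exactly optimal after a finite start-up. Competing policies may use all levels, the full state, a clock and unlimited memory, and none of them does better. The design thus reduces to choosing one number. The theorem also gives an optimal policy for all remaining prices.

Second, Theorem 2 determines the leading-order cost of a limited update rate. This result also covers the case in which the floor on the susceptible fraction binds. In that case we prove only that two-threshold rules are optimal up to a second-order error.

The difficulty is that successive waves are coupled through immunity. A wave that is cheap now may leave less immunity for later, so an irregular pattern of waves could beat every regular one. We first show that each wave of an arbitrary policy is dominated by a standard wave, which starts and ends at the cap and uses two levels. We then show that immunity is monotone along an optimal sequence of standard waves. The first step builds on the insight of [5] that idle capacity is wasteful. The second uses Miele's one-form for planar control problems [14] and the supermodularity argument of [15, 16]. The conclusion is analogous to the optimality of $(s,S)$ inventory policies [17].

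Section 2 formulates the problem and Section 3 solves it. Section 4 evaluates the formulas for the data of [4], and Section 5 concludes.

*(Notation):* The symbol $\preceq$ is the componentwise order, and $z_+=\max\{z,0\}$. We write $\langle z\rangle_T$ for the average of $z$ over $[0,T]$, and $\langle z\rangle$ for the average over one period. Variables used as subscripts denote partial derivatives. A vector field $f$ acts on a function $\phi$ by directional differentiation, written $f\phi$.

## 2. Problem Formulation

### 2.1. System description

Let $S$, $I$ and $R$ be the susceptible, infected and removed fractions. With $x=(I,R)$ and $S=1-I-R$, the SIRS model is
$$
\dot I=(uS-\gamma)I,\qquad \dot R=\gamma I-\xi R,\qquad I(0)>0. \tag{1}
$$
Here $\gamma>0$ is the recovery rate and $\xi>0$ is the rate of immunity loss. The infection rate $u$ belongs to a finite set of levels $U\subset(0,\infty)$.

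An *input* is a right-continuous piecewise constant function $u:[0,\infty)\to U$ with finitely many jumps on bounded intervals. Its jumps are called *updates*, and $N(T)$ is their number in $(0,T]$.

Put $y=\ln I$ and $D=\gamma I-\xi R$. We also use $(y,R)$ as coordinates of $x$. Then
$$
\dot y=uS-\gamma,\qquad \dot R=D,\qquad \frac{d}{dt}\big(e^{\xi t}D\big)=\gamma e^{\xi t}\dot I. \tag{2}
$$

A constant rate $v>\gamma$ has the endemic equilibrium
$$
S_v=\frac\gamma v,\qquad R_v=\frac{\gamma(1-S_v)}{\gamma+\xi},\qquad I_v=\frac{\xi R_v}{\gamma},
$$
where the subscript is a label. This equilibrium is asymptotically stable, since the Jacobian has negative trace and positive determinant. At every state,
$$
S-S_v=-\Big(1+\frac\xi\gamma\Big)(R-R_v)-\frac D\gamma. \tag{3}
$$

### 2.2. Event-triggered control

Let $a<b$ be two levels, to be specified in Assumption 1.

**Definition 1.** For $0<\ell<H$, the *two-threshold policy* $\pi(\ell,H)$ applies $a$ until $I$ has fallen to $\ell$, applies $b$ until $I$ has risen to $H$, and repeats. A *cycle* of this policy is a periodic trajectory with two updates per period, such that $\dot I<0$ on the closed $a$-arc and $\dot I>0$ on the closed $b$-arc. ∎

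Along a cycle, an update occurs exactly when $I$ has changed by $H-\ell$. This is the triggering mechanism of [4] with a constant threshold, and it needs no measurement of $S$.

On an arc with constant input and $\dot I\ne0$, we have
$$
\frac{dR}{dy}=\frac{D}{uS-\gamma},\qquad \frac{dt}{dy}=\frac1{uS-\gamma}. \tag{4}
$$
The first equation is scalar, so $R$ at each value of $y$ has a positive derivative with respect to its initial value. Hence, between fixed values of $I$, raising the initial $R$ shortens a falling arc and lengthens a rising arc. Both derivatives are nonzero.

### 2.3. Control objective

As in [4], let
$$
X_S=\{S\ge\underline S_S,\ I\le\bar I_S\},\qquad X_F=\{S\ge\underline S_F,\ I\le\bar I_F\},
$$
where $0<\underline S_S<\underline S_F<1$ and $0<\bar I_F<\bar I_S<1$.

**Definition 2.** An input is *valid* from $x_0$ if its trajectory lies in $X_S$ for all $t$ and in $X_F$ for all large $t$. The state $x_0$ is *feasible* if a valid input exists. ∎

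Define
$$
I^*=\min\Big\{\bar I_F,\ \frac{\xi(1-\underline S_F)}{\gamma+\xi}\Big\},\quad R^*=\frac{\gamma I^*}\xi,\quad S^*=1-I^*-R^*,\quad u^*=\frac\gamma{S^*}.
$$
We say that *the cap binds* if $I^*=\bar I_F$. Otherwise *the floor binds*, and $S^*=\underline S_F$.

In both cases, every valid trajectory satisfies
$$
\limsup_{t\to\infty}R\le R^*,\qquad \liminf_{t\to\infty}S\ge S^*,\qquad \limsup_{T\to\infty}\langle uS\rangle_T\le\gamma. \tag{5}
$$
The first two bounds follow from $\dot R=\gamma I-\xi R=\gamma(1-S)-(\gamma+\xi)R$. The third follows from (2) and $y\le0$. Thus $\limsup\langle u\rangle_T\le u^*$, and $u^*$ is the largest sustainable infection rate.

Let $c(u)$ be the effort per unit time at level $u$, and let $\hat c$ be its piecewise linear interpolant.

**Assumption 1.** The function $\hat c$ is convex and strictly decreasing, and $a<u^*<b$ for two adjacent levels $a,b\in U$. ∎

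This assumption is in force throughout. The effort $c(u)=1/u$ of [4] meets its first part. The second part excludes infeasible specifications ($u^*<\min U$), specifications that need no lasting intervention ($u^*>\max U$), and the coincidence $u^*\in U$.

Put
$$
m=\frac{c(a)-c(b)}{b-a},\qquad g=\frac{S^*(b-u^*)(u^*-a)}{b-a},\qquad v_0=\max\{a,\gamma\}.
$$
Then $v_0<u^*$. By convexity,
$$
c(u)\ge\hat c(v)-m(u-v)\qquad(u\in U,\ v\in[a,b]), \tag{6}
$$
with equality for $u\in\{a,b\}$.

**Problem 1.** Given $K>0$ and a feasible $x_0$, minimize over all valid inputs
$$
J_K(u)=\liminf_{T\to\infty}\frac1T\Big(\int_0^Tc(u)\,dt+KN(T)\Big).\qquad ∎
$$

For the optimal inputs constructed below, the lower limit is a limit.

## 3. Solution Approach

### 3.1. Narrow cycles and start-up

The following two facts hold whichever constraint binds. Their proofs are in the Appendix.

**Proposition 1.** (i) Let $\delta>0$ be small, $I^*\le H\le(1+\delta)I^*$ and $\ell=He^{-\delta}$. Put
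$$
\mathcal Q=[\ell,H]\times[\gamma\ell/\xi,\gamma H/\xi],\qquad \bar S=1-(1+\gamma/\xi)H(1-\delta/2).
$$
A trajectory of $\pi(\ell,H)$ that starts in $\mathcal Q$ with $I=H$ stays in $\mathcal Q$ and converges to a cycle. Uniformly in $H$, every cycle has period $\delta/g+O(\delta^2)$ and satisfies
$$
\min S=\bar S-I^*\delta/2+O(\delta^2),\qquad \langle u\rangle=\gamma/\bar S+O(\delta^2).
$$

(ii) There is $C_0>0$ such that, for all $\delta>0$, every cycle of $\pi(I^*e^{-\delta},I^*)$ satisfies $u^*-\langle u\rangle\ge C_0\min\{\delta,1\}$. ∎

**Proposition 2.** Let $x_0$ be feasible, let $H\ge I^*$ be sufficiently close to $I^*$, and let $r<\gamma H/\xi$. Then some input steers $x_0$ within $X_S$, in finite time, to a state with $I=H$ and $r\le R\le\gamma H/\xi$. ∎

### 3.2. Standard rounds and a domination relation

In Sections 3.2–3.4 the cap binds. Put $y^*=\ln I^*$ and
$$
\mathcal B=\{0<I\le I^*,\ 0\le R\le R^*\}.
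$$
On $\mathcal B$ we have $S\ge S^*$. Hence $\mathcal B\subset X_F$, and every level $u\ge b$ gives $\dot y\ge bS^*-\gamma>0$ there. A trajectory can leave $\mathcal B$ only by exceeding the cap.

For $x\in\mathcal B$, let $\theta(x)$ be the time that level $b$ takes to reach the cap, and let $\Phi(x)$ be the value of $R$ on arrival. These functions extend smoothly to a neighborhood of $\mathcal B$. By (4), $\Phi_R>0$ and $\theta_R\ge0$ on $\mathcal B$, with $\theta_R>0$ below the cap.

Fix $v\in(v_0,u^*)$. For $r\in[R_v,R^*]$, let $P(r,\tau)$ be the state reached from $(I^*,r)$ after time $\tau$ at level $a$.

We first describe this arc. By (3), it starts with $S<S_v$. As long as $S\le S_v$, we have $\dot y\le aS_v-\gamma<0$, so $e^{\xi t}D$ strictly decreases. The arc must reach $S=S_v$, since otherwise $I,R\to0$ and $S\to1$. While $D\ge0$ it has $R\ge r$, and (3) gives $S<S_v$. Consequently there are times $0\le\tau_0(r)<\tau_1(r)$ with the following properties:

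- $D>0$ on $[0,\tau_0)$, $D=0$ at $\tau_0$, and $D<0$ on $(\tau_0,\tau_1]$.
- $S<S_v$ on $[0,\tau_1)$. At $\tau_1$ we have $S=S_v$ and $\dot S=-\dot I-D>0$.

Both crossings are transversal, so $\tau_0$ and $\tau_1$ are smooth in $r$.

**Definition 3.** Let $\Delta^v=\{(r,\tau):R_v\le r\le R^*,\ 0\le\tau\le\tau_1(r)\}$. The *standard round* $(r,\tau)\in\Delta^v$ starts at $(I^*,r)$, applies $a$ for time $\tau$, and then applies $b$ until the cap is reached. Its final immunity and its reward $\int(u-v)\,dt$ are
$$
F(r,\tau)=\Phi(P(r,\tau)),\qquad G(r,\tau)=(a-v)\tau+(b-v)\,\theta(P(r,\tau)).\qquad ∎
$$

For $x=(y,R)$ in $\mathcal B$ and $y\le\eta\le y^*$, define
$$
\Theta(x;\eta)=\int_y^\eta\frac{dz}{1-e^z-R},\qquad \Theta(x)=\Theta(x;y^*).
$$
The next result says that a path with more infection permits a larger accumulated input, up to boundary terms.

**Proposition 3.** Let $x=(y,R)$ be a trajectory in $\mathcal B$ on $[t',t'']$ with input $u$. Let $(\eta,\rho)$ be a continuous piecewise $C^1$ path in $\mathcal B$ such that
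$$
\dot\eta=w(1-e^\eta-\rho)-\gamma,\qquad \dot\rho\ge\gamma e^\eta-\xi\rho,\qquad w\ge0. \tag{7}
$$
Suppose that $\eta\ge y$ throughout and $\rho(t')\ge R(t')$. Then $\rho\ge R$ throughout, and
$$
\int_{t'}^{t''}(w-u)\,dt\ge\big[\Theta(x;\eta)\big]_{t'}^{t''}.
$$

**Proof.** The first claim follows from $\frac d{dt}(\rho-R)\ge-\xi(\rho-R)$. Direct differentiation gives
$$
\frac d{dt}\Theta(x;\eta)=w\,\frac{1-e^\eta-\rho}{1-e^\eta-R}-u+\int_y^\eta\frac{D-\gamma e^z}{(1-e^z-R)^2}\,dz.
$$
This is at most $w-u$, because $\rho\ge R$ and $D\le\gamma e^y$. ∎

We now compare standard rounds with arbitrary ones. The latter may use any levels, need not touch the cap, and may let $I$ rebound under restrictions.

**Proposition 4.** Let $0\le t_1\le t_2$. Let $x$ be a trajectory in $\mathcal B$ with $u\le a$ on $[0,t_1)$ and $u\ge b$ on $[t_1,t_2)$. Let $r\in[R_v,R^*]$ satisfy $r\ge R(0)$. Then there is $\tau\in[0,\tau_1(r)]$ such that
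$$
F(r,\tau)\ge R(t_2),\qquad G(r,\tau)\ge\int_0^{t_2}(u-v)\,dt+\Theta(x(t_2))-\Theta(x(0)).
$$

**Proof.** Write $P(\sigma)=(\eta(\sigma),\rho(\sigma))$ for $P(r,\min\{\sigma,\tau_1\})$. This auxiliary path rests after time $\tau_1$. It satisfies (7) with $w=a$ before $\tau_1$. It also satisfies (7) with $w=v$ afterwards, since $vS=\gamma$ and $D<0$ at the resting point.

*Step 1: the phase $u\le a$.* Call $t\in[0,t_1]$ *good* if there is $\sigma\in[0,\tau_1]$ such that $x(t)\preceq P(\sigma)$ and
$$
(a-v)\sigma\ge\int_0^t(u-v)\,dt'+\Theta(x(t);\eta(\sigma))-\Theta(x(0)). \tag{8}
$$
Time $0$ is good, with $\sigma=0$. The set of good times is closed by compactness.

Let $t<t_1$ be good, with witness $\sigma$. The difference $\eta(\sigma+h)-y(t+h)$ is analytic for small $h\ge0$, so one of two cases occurs.

(a) The difference is nonnegative for all small $h$. Then Proposition 3 shows that $t+h$ is good, with witness $\min\{\sigma+h,\tau_1\}$.

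(b) The difference vanishes at $h=0$ and is negative for all small $h>0$. Then $\rho(\sigma)>R(t)$. Indeed, if the two states coincided, then $u=w$ would make the paths coincide and $u<w$ would give $\dot y<\dot\eta$. Both possibilities belong to case (a).

Since $\eta(\sigma+h)<y(t+h)\le\eta(0)$, there is $\sigma'<\min\{\sigma+h,\tau_1\}$ with $\eta(\sigma')=y(t+h)$. As $h\to0$ we have $\sigma'\to\sigma$, so $\rho(\sigma')\ge R(t+h)$ for small $h$. The term $\Theta(x;\eta)$ in (8) vanishes at both times, and
$$
(a-v)(\sigma'-\sigma)\ge(a-v)h\ge\int_t^{t+h}(u-v)\,dt'.
$$
So $t+h$ is good in this case too.

The largest good time is therefore $t_1$. Let $\sigma$ be a witness for it.

*Step 2: choosing the release time.* Shift the time of $x$ so that its phase $u\ge b$ occupies $[\sigma,T]$, where $T=\sigma+t_2-t_1$.

For $s\ge0$, let $(\eta^s,\rho^s)$ follow $P$ on $[0,s]$ and then level $b$. It reaches the cap at time $T(s)=s+\theta(P(s))$, and we set $\eta^s=y^*$ afterwards. The function $T(s)$ is continuous, with $T(0)=0$ and $T(s)\ge s$. Let $s^*$ be the least $s$ with $T(s)=T$.

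Since $\eta$ is nonincreasing, $\eta^s\ge\eta$. By Proposition 3 and Step 1,
$$
\rho^s(\sigma)\ge\rho(\sigma)\ge R(\sigma)\qquad\text{whenever }T(s)\ge\sigma. \tag{9}
$$

We claim that $\eta^{s^*}\ge y$ on $[\sigma,T]$. This is trivial if $T=\sigma$. Otherwise $y$ is strictly increasing, so $y<y^*$ on $[\sigma,T)$. Let $A$ be the set of $s\in[0,s^*)$ for which $\eta^s>y$ on $[\sigma,T)$. It contains $0$. It is open in $[0,s^*)$, because $\eta^s(t)$ is jointly continuous and $T(s)<T$ there.

To see that $A$ is closed, let $s<s^*$ be a limit of its points. Then $\eta^s\ge y$. If equality occurs in $[\sigma,T)$, there is a last such time $t$, and $t<T(s)$. By (9) and Proposition 3, $\rho^s(t)\ge R(t)$. Also, the input $w$ of the upper path satisfies $w\le b\le u$.

Hence the right derivative of $\eta^s-y$ at $t$ is nonpositive. A negative derivative contradicts $\eta^s\ge y$. A zero derivative forces equal states and equal inputs, so the paths coincide for a while after $t$. This contradicts the choice of $t$. Thus $A=[0,s^*)$, and the claim follows by continuity.

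*Step 3: the reward.* Put $\tau=\min\{s^*,\tau_1\}$ and $\zeta=\eta^{s^*}(\sigma)$. Let $w$ be the input of the path $(\eta^{s^*},\rho^{s^*})$. Resting contributes no reward, so $G(r,\tau)=\int_0^T(w-v)\,dt$. Proposition 3 gives $F(r,\tau)\ge R(T)$ and
$$
\int_0^\sigma(w-a)\,dt\ge\Theta(P(\sigma);\zeta),\qquad \int_\sigma^T(w-u)\,dt\ge\Theta(x(T))-\Theta(x(\sigma);\zeta).
$$
Since $\rho(\sigma)\ge R(\sigma)$, we also have
$$
\Theta(x(\sigma);\zeta)\le\Theta(x(\sigma);\eta(\sigma))+\Theta(P(\sigma);\zeta).
$$
Combining these three inequalities with (8) proves the result. ∎

### 3.3. Monotonicity of optimal rounds

The next proposition rules out any benefit from alternating between different waves. Whatever nondecreasing value is assigned to future immunity, an optimal round that starts with more immunity ends with at least as much.

**Proposition 5.** Let $V:[0,R^*]\to\mathbb R$ be continuous and nondecreasing. For each $r\in[R_v,R^*]$, let $\tau(r)$ be any maximizer of $G(r,\cdot)+V(F(r,\cdot))$ on $[0,\tau_1(r)]$. Then $s(r)=F(r,\tau(r))$ is nondecreasing in $r$, and $s(r)\ge R_v$.

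**Proof.** *Step 1: location of the maximizers.* Let $f^u=(uS-\gamma)\partial_y+D\partial_R$. Then $f^b\theta=-1$, $f^b\Phi=0$, and
$$
(bS-\gamma)f^a+(\gamma-aS)f^b=(b-a)SD\,\partial_R.
$$
Evaluating at $P(r,\tau)$, we obtain
$$
F_\tau=\frac{(b-a)S}{bS-\gamma}\,D\Phi_R,\qquad G_\tau=\frac{(b-a)S}{bS-\gamma}\Big(\frac\gamma S-v+(b-v)D\theta_R\Big). \tag{10}
$$
On $[0,\tau_0]$ we have $F_\tau\ge0$ and $G_\tau>0$. At $\tau_1$ both derivatives are negative. So every maximizer lies in $[\tau_0,\tau_1)$.

*Step 2: the bound $s(r)\ge R_v$.* If $\tau(r)=\tau_0$, then $D\ge0$ throughout the round by (2), and $s(r)\ge r$.

Otherwise $F_\tau<0$ at the maximizer. Since $V$ is nondecreasing, maximality forces $G_\tau\ge0$. Put $\psi=-(b-v)S\theta_y$. From $f^a=f^b-(b-a)S\partial_y$ we get $G_\tau=(b-a)(\psi-1)$. Thus $\psi\ge1$ at the start of the $b$-arc.

Differentiating $f^b\theta=-1$ in $y$ gives $f^b\theta_y=bI\theta_y-\gamma I\theta_R$. Together with $f^bS=-bSI+\xi R$, this yields
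$$
f^b\psi=\frac{\xi R}S\,\psi+(b-v)\gamma IS\,\theta_R.
$$
So $\psi\ge1$ along the whole $b$-arc.

This arc starts with $D<0$ and ends with $D\ge0$. At the point where $D=0$, we have $\psi=(b-v)S/(bS-\gamma)$. Hence $S\le S_v$ there, and $R\ge R_v$ by (3). From that point on $D\ge0$, so $s(r)\ge R_v$.

*Step 3: a mixed derivative.* Put $F_j(r)=F(r,\tau_j(r))$ for $j=0,1$. By (10), $F(r,\cdot)$ maps $[\tau_0,\tau_1]$ strictly decreasingly onto $[F_1(r),F_0(r)]$. Define $\Gamma$ by
$$
\Gamma(r,F(r,\tau))=G(r,\tau),\qquad \tau_0\le\tau\le\tau_1.
$$
The function $\Gamma(r,s)$ is continuous, and it is smooth for $s<F_0(r)$.

Write $P=(y,R)$ and $W=y_\tau R_r-R_\tau y_r$. This is the Wronskian of two solutions of the variational equation. It equals $aS-\gamma<0$ at $\tau=0$, so it is always negative. At $\tau_0$ we have $R_\tau=0$, and hence $R_r>0$. There we also have $\Phi_y=0$ and $F_\tau=0$. Therefore
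$$
F_0'(r)=\Phi_RR_r>0. \tag{11}
$$

On $\{D<0\}$, consider the one-form
$$
\omega=\frac{dy}S+\frac{\gamma/S-v}D\,dR.
$$
It satisfies $\omega(f^u)=u-v$ for every $u$. Moreover, $d\omega=\Omega\,dy\wedge dR$ with
$$
\Omega=\frac{\xi R}{S^2D}-\frac{\gamma I(\gamma/S-v)}{D^2}.
$$
In particular, $\Omega<0$ wherever $D<0$ and $S\le S_v$.

Vary $r$ with $s$ fixed, and let $\tau'$ be the resulting derivative of $\tau$. The point $P$ stays on one $b$-orbit, so $P_r+\tau'f^a=\lambda f^b$ for some $\lambda$. The derivative of $\theta(P)$ is then $-\lambda$. Thus
$$
\Gamma_r=(a-v)\tau'-(b-v)\lambda=-\omega(P_r).
$$
Since $\omega(P_\tau)=a-v$ is constant, $\partial_\tau[\omega(P_r)]=d\omega(P_\tau,P_r)=\Omega W$. We conclude that
$$
\Gamma_{rs}=-\frac{\Omega W}{F_\tau}>0\qquad\text{for }F_1(r)<s<F_0(r). \tag{12}
$$

*Step 4: an exchange argument.* A limit of maximizers is a maximizer, and no maximizer equals $\tau_1$. Hence each point of $[R_v,R^*]$ has an interval neighborhood on which $\sup F_1<\inf s$.

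Suppose that $r_1<r_2$ lie in such a neighborhood, and that $s_1=s(r_1)$ exceeds $s_2=s(r_2)$. By (11), the rectangle $[r_1,r_2]\times[s_2,s_1]$ lies in the region of (12), except possibly for the corner $(r_1,s_1)$. Integration and the continuity of $\Gamma$ give
$$
\Gamma(r_1,s_2)+\Gamma(r_2,s_1)>\Gamma(r_1,s_1)+\Gamma(r_2,s_2).
$$
Adding $V(s_1)+V(s_2)$ to both sides contradicts maximality. So $s$ is locally nondecreasing, and therefore nondecreasing. ∎

We can now bound the cost of every trajectory. Put $k=2K/m$.

**Proposition 6.** Suppose that, for some $L\ge0$,
$$
G(r,\tau)-k\le L\,|F(r,\tau)-r|\qquad\text{on }\Delta^v. \tag{13}
$$
Then every trajectory that stays in $\mathcal B$ on $[0,T]$ satisfies
$$
\int_0^Tc(u)\,dt+KN(T)\ge\hat c(v)\,T-m\big(L+\Theta(x(0))\big)-3K. \tag{14}
$$

**Proof.** Put $F^+=\max\{F,R_v\}$. For $\beta\in(0,1)$, consider the equation
$$
V(r)=\max\Big\{0,\ \max_{0\le\tau\le\tau_1(r)}\big[G(r,\tau)-k+\beta V(F^+(r,\tau))\big]\Big\}. \tag{15}
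$$
Its right side defines a contraction on the continuous functions on $[R_v,R^*]$. By Proposition 4, a standard round from $r$ is dominated, in both $F$ and $G$, by a standard round from any $r'\ge r$. So the contraction preserves nondecreasing functions, and its fixed point $V$ is nondecreasing.

Apply Proposition 5 to the function $\beta V(\max\{\cdot,R_v\})$. This gives a nondecreasing map $s$ of $[R_v,R^*]$ into itself. By (13),
$$
V(r)\le L\,|s(r)-r|+\beta V(s(r)).
$$
The orbit of $R^*$ under $s$ is nonincreasing, so its total variation is less than $1$. Iterating the last inequality gives $V(R^*)\le L$.

Consider any $n$ standard rounds with $r_0=R^*$ and $r_{j+1}=F^+(r_j,\tau^{(j)})$. By (15) and $V\ge0$, their $\beta$-discounted net reward is at most $L$. Letting $\beta\to1$ yields
$$
\sum_{j=0}^{n-1}\big(G(r_j,\tau^{(j)})-k\big)\le L. \tag{16}
$$

Now cut $[0,T]$ at the updates from a level $\ge b$ to a level $\le a$. If this gives $n$ pieces, then $N(T)\ge2n-3$. Since $a$ and $b$ are adjacent, Proposition 4 applies to each piece in turn, starting from $r_0=R^*$. The terms $\Theta$ telescope, and (16) gives
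$$
\int_0^T(u-v)\,dt-kn\le L+\Theta(x(0)).
$$
Together with (6), this proves (14). ∎

### 3.4. Control policy synthesis

In this subsection, a cycle means a cycle of $\pi(\ell,\bar I_F)$ for some $\ell$. On a cycle, $R$ is a weighted average of past values of $\gamma I/\xi$. So $R<R^*$, and the cycle lies in $\mathcal B$. The cost of a cycle of period $T_c$ is $\langle c(u)\rangle+2K/T_c$. Define
$$
J_0=\hat c(v_0),\qquad J^*(K)=\min\Big\{J_0,\ \inf_{\text{cycles}}\Big(\langle c(u)\rangle+\frac{2K}{T_c}\Big)\Big\},
$$
$$
K_c=\frac12\sup_{\text{cycles}}T_c\,\big(J_0-\langle c(u)\rangle\big).
$$
Then $J^*(K)<J_0$ exactly when $K<K_c$. Proposition 1(i) and $u^*>v_0$ show that $K_c\in(0,\infty]$.

**Theorem 1.** Let Assumption 1 hold, let the cap bind, and let $K>0$. From every feasible $x_0$, the minimum in Problem 1 is attained and equals $J^*(K)$. Moreover:

1. If $K<K_c$, there is $\ell^*\in(0,\bar I_F)$, independent of $x_0$, such that a finite start-up followed by $\pi(\ell^*,\bar I_F)$ is optimal. The trajectory converges to an exponentially stable cycle.
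2. If $K<K_c$, there is a constant $C$ such that, for every $T$, every trajectory that stays in $\mathcal B$ on $[0,T]$ satisfies
$$
\int_0^Tc(u)\,dt+KN(T)\ge J^*(K)\,T-m\Theta(x(0))-C.
$$
3. If $K\ge K_c$, an input with $N(T)/T\to0$ is optimal. For $a\ge\gamma$, it is eventually equal to $a$. For $a<\gamma$, it eventually alternates between $a$ and $b$, with upper threshold $\bar I_F$ and $n$-th lower threshold $\bar I_Fe^{-n}$.

**Proof.** By Proposition 1, the costs of cycles are bounded below by a number greater than $\hat c(u^*)$. Indeed, narrow cycles have short periods, and the others have $\langle u\rangle$ bounded away from $u^*$. So $J^*(K)=\hat c(v^*)$ for some $v^*\in[v_0,u^*)$.

By (6), a cycle costs at least $\hat c(v)$ exactly when $\int(u-v)\,dt\le k$ over one period. Also, every cycle has $D<0$ at its lower threshold. Otherwise (2) would give $D>0$ at all other points of the cycle, contradicting periodicity.

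*Step 1: inequality (13) holds for every $v\in(v_0,u^*)$ with $v\ge v^*$.* By compactness, it suffices to prove it near each point of $\Delta^v$. This is immediate at points where $F\ne r$ or $G<k$.

At any other point we have $F=r$ and $\tau>0$, so the round is a cycle. By (10), $F_\tau\ne0$ there. The implicit function theorem gives a smooth function $\hat\tau$ with $F(r,\hat\tau(r))=r$ nearby. For $r\le R^*$ these solutions are cycles, even if they fall slightly outside $\Delta^v$. Hence $G(r,\hat\tau(r))\le k$. Locally,
$$
G(r,\tau)-k\le C_1|\tau-\hat\tau(r)|\le L\,|F(r,\tau)-r|.
$$

If $K<K_c$, we may take $v=v^*$, and Proposition 6 proves assertion 2.

*Step 2: no valid input costs less than $J^*(K)$.* Suppose that the trajectory lies in $X_F$ from time $t'$ on. If $R\le R^*$ at some later time, it stays in $\mathcal B$ thereafter. Then Proposition 6 gives $J_K(u)\ge\hat c(v)$, and we let $v\downarrow v^*$.

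Otherwise $R$ decreases to $R^*$. Since $\dot R$ is Lipschitz, Barbalat's lemma gives $\dot R\to0$, so $x\to(I^*,R^*)$. Because $u^*\notin U$, $|\dot y|$ is eventually bounded away from zero. As $y$ converges, the times between updates tend to zero, and $J_K(u)=\infty$.

*Step 3: an optimal cycle exists if $K<K_c$.* Here $v^*>v_0$. Suppose that, for $v=v^*$, we have $G<k$ at all points of $\Delta^v$ where $F=r$. As $v\uparrow v^*$, the compact sets $\Delta^v$ decrease to $\Delta^{v^*}$, because $\dot S>0$ at $\tau_1$. So the same strict inequality holds for some $v\in(v_0,v^*)$.

By compactness, (13) holds for this $v$. Proposition 6 then shows that every cycle costs at least $\hat c(v)>J^*(K)$, which contradicts $J^*(K)<J_0$. Hence some cycle costs exactly $J^*(K)$. Let $\ell^*$ be its lower threshold, and let $r^*<R^*$ be its value of $R$ at the cap.

*Step 4: this cycle is stable and reachable.* Let $\Psi(r,\ell)$ be the final value of $R$ after one round of $\pi(\ell,I^*)$ from $(I^*,r)$. Let $\Lambda(r,\ell)$ be the reward $\int(u-v^*)\,dt$ of that round. By (4), both functions are defined near $[r^*,R^*]\times\{\ell^*\}$, with $\Psi_r>0$ and $\Lambda_r>0$.

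A fixed point of $\Psi(\cdot,\ell^*)$ above $r^*$ would give a cycle with reward greater than $k$, which is impossible. Since $\Psi(R^*,\ell^*)\le R^*$, it follows that
$$
r^*<\Psi(r,\ell^*)<r\qquad(r^*<r\le R^*).
$$
Hence all orbits in $[r^*,R^*]$ converge to $r^*$, and $\Psi_r(r^*,\ell^*)\le1$.

Suppose that this derivative equals $1$. By (10), $\Psi_\ell\ne0$. So the nearby cycles form a curve $\ell(r)$ with $\ell'(r^*)=0$. Along this curve the reward has derivative $\Lambda_r>0$ at $r^*$, contradicting optimality. The multiplier of the cycle therefore lies in $(0,1)$.

Proposition 2, with $H=I^*$ and $r=r^*$, supplies the start-up. This proves assertion 1.

*Step 5: the value $J_0$ is attained.* Use Proposition 2 to reach the cap in $\mathcal B$. There are three cases.

If $a=\gamma$, hold level $a$. Then $I$ decreases, so the input is valid and costs $c(a)=J_0$.

If $a>\gamma$, arrange to arrive with $R=r>R_a$. Choose $I_a<\ell<H<I^*$, with $H$ close to $I_a$ and $\gamma\ell/\xi\le r$. On $\mathcal B\cap\{I\ge\ell,\ R\ge\gamma\ell/\xi\}$ we have $aS<\gamma$. So $\pi(\ell,H)$ keeps the state in this set and brings it close to $(I_a,R_a)$. This equilibrium is stable and interior to $\mathcal B$, so level $a$ can then be held forever.

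If $a<\gamma$, use the thresholds in assertion 3. On $\mathcal B$, both levels keep $|\dot y|$ between two positive constants. So the $n$-th round has length of order $n$, while its contribution to $\int I\,dt$ is bounded. Therefore $N(T)/T$, $y(T)/T$, $\langle I\rangle_T$ and $\langle R\rangle_T$ all tend to zero. By (2), $\langle u\rangle_T\to\gamma$, and the cost is $\hat c(\gamma)=J_0$. ∎

**Remark 1.** Assertion 2 is stronger than optimality on average. From a state on the optimal cycle, no policy that respects the cap can save more than a fixed amount over the two-threshold rule, whatever the horizon.

### 3.5. On the price of a limited update rate

For a feasible $x_0$, let $E^*(\nu)$ be the infimum of $\liminf\langle c(u)\rangle_T$ over valid inputs with $\limsup N(T)/T\le\nu$. Define
$$
\kappa=m\,u^*Q\,\frac{(b-u^*)(u^*-a)}{b-a}=\frac{m\,u^*Q\,g}{S^*},\qquad Q=\begin{cases}1-S^*&\text{if the cap binds,}\\ I^*&\text{if the floor binds.}\end{cases}
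$$

**Theorem 2.** Let Assumption 1 hold and let $x_0$ be feasible. Whichever constraint binds,
$$
E^*(\nu)=\hat c(u^*)+\frac\kappa\nu+O(\nu^{-2})\qquad(\nu\to\infty). \tag{17}
$$
This value is attained up to $O(\nu^{-2})$ by a finite start-up followed by a two-threshold policy with $\ln(H/\ell)=2g/\nu+O(\nu^{-2})$. If the cap binds, then as $K\to0$,
$$
J^*(K)=\hat c(u^*)+2\sqrt{\kappa K}+O(K),\qquad \ln\frac{\bar I_F}{\ell^*}\sim2g\sqrt{\frac K\kappa}. \tag{18}
$$

**Proof.** *Upper bound.* We use Proposition 1(i). If the cap binds, take $H=I^*$. If the floor binds, choose $H$ so that $\bar S=S^*+I^*\delta/2+C_1\delta^2$, where $C_1$ is a large constant. Then
$$
H=I^*\Big(1+\frac{\gamma\delta}{2(\gamma+\xi)}+O(\delta^2)\Big),
$$
and for small $\delta$ all cycles have $I<\bar I_F$ and $S>\underline S_F$.

In both cases, Propositions 1 and 2 give a valid input, and $\bar S=S^*+Q\delta/2+O(\delta^2)$. The effort and the update rate of this input are, respectively,
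$$
\hat c(u^*)+\frac{\kappa\delta}{2g}+O(\delta^2)\qquad\text{and}\qquad\frac{2g}\delta+O(1). \tag{19}
$$
Taking $\delta=2g/\nu+C_2/\nu^2$, with $C_2$ large, gives the upper bound in (17).

*Lower bound when the cap binds.* By (19), a narrow cycle costs
$$
\hat c(u^*)+\Big(\frac{\kappa\delta}{2g}+\frac{2gK}\delta\Big)\big(1+O(\delta)\big).
$$
The choice $\delta=2g\sqrt{K/\kappa}$ gives an excess cost of $2\sqrt{\kappa K}+O(K)$. By Proposition 1(ii), an optimal cycle therefore has $\delta=O(\sqrt K)$. The arithmetic–geometric mean inequality and its equality case now give (18).

By Theorem 1, $E^*(\nu)\ge J^*(K)-K\nu$. Taking $K=\kappa/\nu^2$ proves (17).

*Lower bound when the floor binds.* Start the clock after the trajectory has settled in $X_F$. Put $z=S-S^*\ge0$ and $q=R-R^*$. Then
$$
\dot q=-\gamma z-(\gamma+\xi)q,\qquad \dot z=S^*I^*(u^*-u)+O(z+|q|). \tag{20}
$$
The first equation gives $\langle|q|\rangle_T\le\langle z\rangle_T+o(1)$ as $T\to\infty$.

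Let $j=a$ when $u\le a$, and let $j=b$ when $u\ge b$. For $h>0$, put
$$
p^j(z)=\min\{z,h\}+\frac{u^*(h-z)_+}{u^*-j},\qquad \phi^j(z)=\int_0^zp^j(z')\,dz'.
$$
Since $(u^*-u)/(u^*-j)\ge1$, we have
$$
uz+p^j(z)(u^*-u)\ge u^*h. \tag{21}
$$
Moreover, $p^j=O(h)$ and $0\le\phi^a-\phi^b\le u^*S^*h^2/(2g)$.

Integrate $p^j(z)\dot z$ between consecutive updates and sum. Apart from bounded end terms, only changes from $j=a$ to $j=b$ contribute positively. There are at most $(N(T)+1)/2$ such changes. Hence
$$
\langle p^j\dot z\rangle_T\le\frac{\nu u^*S^*h^2}{4g}+o(1).
$$
Now average (21), and use (20) and $u\ge\min U>0$. This gives
$$
(1+C_3h)\,\langle uz\rangle_T\ge u^*h-\frac{\nu u^*h^2}{4gI^*}-o(1),
$$
where $C_3$ does not depend on the input or on $h$. Take $h=2gI^*/\nu$. By (5), $S^*(u^*-\langle u\rangle_T)\ge\langle uz\rangle_T-o(1)$. Therefore
$$
u^*-\limsup_{T\to\infty}\langle u\rangle_T\ge\frac{u^*I^*g}{S^*\nu}-O(\nu^{-2}).
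$$
Inequality (6) with $v=u^*$ completes the proof. ∎

**Remark 2.** The square-root law (18) has the form of Harris's economic order quantity [18]. Unused ICU capacity plays the role of inventory.

## 4. Example

### 4.1. Parameter setting

We take the Tokyo data of [4]: $U=\{0.17,0.22,0.26\}$, $\gamma=0.15$, $\xi=0.02$, $\underline S_F=0.60$ and $c(u)=1/u$. With the cap $\bar I_F=0.05$ used there, the floor binds. With the slightly lower cap $0.045$, the cap binds. In both cases $a=0.22$ and $b=0.26$. The table evaluates the closed formulas above.

| $\bar I_F$ | Binding constraint | $S^*$ | $u^*$ | $1/u^*$ | $\hat c(u^*)$ | $g$ | $\kappa$ |
|---|---|---|---|---|---|---|---|
| 0.050 | floor | 0.6000 | 0.2500 | 4.000 | 4.021 | 0.00450 | 0.00154 |
| 0.045 | cap | 0.6175 | 0.2429 | 4.117 | 4.145 | 0.00604 | 0.0159 |

### 4.2. Results and discussion

For $\bar I_F=0.045$, Theorem 1 shows that the emergency level $0.17$ is not needed after the start-up, whatever the price of an update. For small $K$, the optimal lower threshold satisfies $\ln(\bar I_F/\ell^*)\approx0.096\sqrt K$.

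The results also explain the long-run counterpart of the performance gap observed in [4]. The bounds (5) hold for continuous-valued inputs as well. By Jensen's inequality, the long-run effort of such inputs is at least $1/u^*$, which is the effort at the equilibrium $(I^*,R^*)$. By Theorem 2, the gap to this benchmark is
$$
\Big(\hat c(u^*)-\frac1{u^*}\Big)+\frac\kappa\nu+O(\nu^{-2}).
$$
The first term is due to the discrete levels, and the second to the limited update rate. For the original data they are $0.021$ and $0.00154/\nu$. No other triggering mechanism and no finer symbolic model can reduce either term.

## 5. Conclusion

Under Assumption 1 and a binding ICU cap, we solved the long-run trade-off between containment, effort and updates for the SIRS model. Below a critical update price, two adjacent levels and two thresholds on the infected fraction are optimal among all policies, after a finite start-up. For either binding constraint, we found the leading-order cost of a limited update rate.

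Exact optimality when the floor binds remains open. We also did not optimize the start-up, which would matter for a discounted cost such as the one used in [4].

## Appendix A. Proof of Proposition 1

(i) On $\mathcal Q$ we have $S=S^*+O(\delta)$. Hence $\dot y=S^*(u-u^*)+O(\delta)$, which is negative for $u=a$ and positive for $u=b$. While $\ell\le I\le H$, the variable $R$ cannot leave $[\gamma\ell/\xi,\gamma H/\xi]$. So the trajectory stays in $\mathcal Q$.

By (4), the return map to $I=H$ is a continuous increasing map of this interval into itself. Its orbits are therefore monotone and converge to fixed points.

Every cycle lies in $\mathcal Q$, since its $R$ is a weighted average of past values of $\gamma I/\xi$. Its period is
$$
\frac\delta{S^*(u^*-a)}+\frac\delta{S^*(b-u^*)}+O(\delta^2)=\frac\delta g+O(\delta^2).
$$
On each arc, $\dot y$ is constant up to a relative error $O(\delta)$. So the mean of $I$ on each arc is $H(1-\delta/2)+O(\delta^2)$.

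Since $D=O(\delta)$, the variable $R$ varies by $O(\delta^2)$ over a period. From $\langle D\rangle=0$ we get $R=\gamma H(1-\delta/2)/\xi+O(\delta^2)$. This gives the formula for $\min S$. It also shows that the mean of $S$ on each arc is $\bar S+O(\delta^2)$. Finally,
$$
\gamma=\langle uS\rangle=\langle u\rangle\bar S+O(\delta^2).
$$

(ii) Such a cycle has $R\le R^*$ and $\langle uS\rangle=\gamma$. Hence
$$
S^*(u^*-\langle u\rangle)=\langle u(S-S^*)\rangle\ge a\,\langle I^*-I\rangle.
$$
The claim is clear if $\langle u\rangle\le(a+u^*)/2$. Otherwise the $b$-arc occupies at least a fraction $(u^*-a)/(2(b-a))$ of the period. On this arc, $0<bS^*-\gamma\le\dot y\le b$. So $I\le I^*e^{-\delta/2}$ during a fraction of the period that is bounded below independently of the cycle. The claim follows. ∎

## Appendix B. Proof of Proposition 2

Let $w=\min U$ and $\mathcal B_H=\{0<I\le H,\ 0\le R\le\gamma H/\xi\}$. For $H$ close to $I^*$, the inequalities defining $X_S$ hold strictly on $\mathcal B_H$, and $bS-\gamma$ is bounded below there by a positive constant. A trajectory can leave $\mathcal B_H$ only through $I=H$.

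Take a valid trajectory from $x_0$. By (5), $R_\infty=\limsup R\le R^*$. We use the fluctuation lemma [19]: a bounded $C^1$ function approaches its upper limit along a sequence of times tending to infinity on which its derivative tends to zero. Applied to $R$, it gives times $t_n\to\infty$ with
$$
x(t_n)\to\hat x=(\xi R_\infty/\gamma,\ R_\infty).
$$

States of $\mathcal B_H$ arbitrarily close to $\hat x$ are therefore reachable within $X_S$. This is clear if $R_\infty<R^*$. If $R_\infty=R^*$, then applying $a$ from $\hat x$ for a short time gives $I<I^*$ and $R<R^*$. The same holds from $x(t_n)$ for large $n$.

From such a state, apply $b$ until $I=H$. We claim that $wS<\gamma$ on arrival, provided that the starting state is close enough to $\hat x$. This is trivial if $w\le\gamma$.

If $w>\gamma$, then (5) gives $\limsup\langle S\rangle_T\le S_w$. Since $\langle D\rangle_T\to0$, identity (3) gives $R_\infty\ge R_w$. By (2), the $b$-orbit from $\hat x$ has $D\ge0$, so it arrives with $R\ge R_w$. As $H\ge I^*>I_w$, it arrives with $S<S_w$. The claim follows by continuous dependence.

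Let $(H,r_0)$ be the arrival state. If $r_0\ge r$, we are done. Otherwise choose $\ell<H$ so close to $H$ that
$$
w(1-\ell-r_0)<\gamma\qquad\text{and}\qquad\gamma\ell/\xi>r.
$$
Alternate the levels $w$ and $b$, switching at $I=\ell$ and $I=H$. The state stays in $[\ell,H]\times[r_0,\gamma H/\xi]$, where the duration of each round lies between two positive constants. Since $\dot R\ge\gamma\ell-\xi R$, we have $R\ge r$ after finitely many rounds. ∎

## References

[1] W. O. Kermack, A. G. McKendrick, A contribution to the mathematical theory of epidemics, Proc. R. Soc. Lond. A 115 (1927).

[2] W. P. M. H. Heemels, K. H. Johansson, P. Tabuada, An introduction to event-triggered and self-triggered control, Proc. 51st IEEE Conference on Decision and Control, 2012.

[3] K. Hashimoto, Y. Onoue, M. Ogura, T. Ushio, Event-triggered control for mitigating SIS spreading processes, Annual Reviews in Control 52 (2021).

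[4] L. Ding, K. Hashimoto, S. Takai, Synthesis of event-triggered controllers for SIRS epidemic models, arXiv:2310.09480.

[5] L. Miclo, D. Spiro, J. Weibull, Optimal epidemic suppression under an ICU constraint, arXiv:2005.01327.

[6] F. Avram, L. Freddi, D. Goreac, Optimal control of a SIR epidemic with ICU constraints and target objectives, arXiv:2108.10589.

[7] L. Freddi, D. Goreac, Infinite horizon optimal control of a SIR epidemic under an ICU constraint, arXiv:2306.10513.

[8] E. D. Sontag, An explicit formula for minimizing the infected peak in an SIR epidemic model when using a fixed number of complete lockdowns, Int. J. Robust Nonlinear Control 33 (2023).

[9] M. Navascués, C. Budroni, Y. Guryanova, Disease control as an optimization problem, arXiv:2009.06576.

[10] A. Kasis, S. Timotheou, N. Monshizadeh, M. Polycarpou, Optimal intervention strategies to mitigate the COVID-19 pandemic effects, arXiv:2101.06282.

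[11] Z. Chladná, J. Kopfová, D. Rachinskii, S. C. Rouf, Global dynamics of SIR model with switched transmission rate, J. Math. Biol. 80 (2020).

[12] V. E. Papageorgiou, A. Economou, A threshold-triggered stochastic model for the evaluation of control policies, arXiv:2612.47264.

[13] Z. Artstein, I. Bright, Periodic optimization suffices for infinite horizon planar optimal control, SIAM J. Control Optim. 48 (2010).

[14] A. Miele, Extremization of linear integrals by Green's theorem, in: G. Leitmann (Ed.), Optimization Techniques, Academic Press, 1962.

[15] D. M. Topkis, Minimizing a submodular function on a lattice, Operations Research 26 (1978).

[16] W. D. Dechert, K. Nishimura, A complete characterization of optimal growth paths in an aggregated model with a non-concave production function, J. Econ. Theory 31 (1983).

[17] H. Scarf, The optimality of (S, s) policies in the dynamic inventory problem, in: Mathematical Methods in the Social Sciences, Stanford University Press, 1960.

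[18] F. W. Harris, How many parts to make at once, Factory, The Magazine of Management 10 (1913).

[19] W. M. Hirsch, H. Hanisch, J.-P. Gabriel, Differential equation models of some parasitic infections: methods for the study of asymptotic behavior, Comm. Pure Appl. Math. 38 (1985).
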